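# Proportionality in Temporal Voting with Constraints Across Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Every temporal election has an outcome that provides extended justified representation (EJR), provided that the choice made in one round does not restrict the others. We study elections in which it does: a candidate may be eligible only once, a project may occupy two rounds, and all rounds may share a budget. A group's demand is its population share of the largest feasible plan that it approves unanimously, rounded down.

We prove that if every option uses two resources and there is a single budget, then some outcome gives a member of every group at least the group's demand minus one. More generally, this holds for all matroid parity constraints representable over $\mathbb C$, including matchings in non-bipartite graphs. The loss of one is necessary, and with three resources per option no constant loss suffices. The proof rests on a cost-preserving rounding theorem derived from a complex integral formula, and it does not give a polynomial-time algorithm.

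The core behaves differently. Already for matchings in bipartite multigraphs it has no constant additive approximation, and the $(\delta,O(1/\delta))$ trade-off of Fain, Munagala and Shah cannot be improved there by more than a constant factor.

## 1 Introduction

Suppose that a city funds one cultural project each season and lets its residents vote on the programme for the coming years. A tenth of the residents who agree on what should be funded may reasonably expect to get their way in a tenth of the seasons. Work on temporal voting makes this expectation precise through the EJR axiom, and shows that it can always be met (Chandak, Goel, and Peters 2024; Elkind et al. 2025).

These results assume that any sequence of winners is allowed. The city, however, may not wish to fund the same theatre twice. It may have projects that take up two seasons, and it has a fixed sum to spend. Each of these restrictions ties the rounds together. A proportional outcome can then no longer be found by improving one round at a time, as a single change may force a long chain of others.

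Our starting point is the two-stage Greedy Cohesive Rule of Elkind, Obraztsova, Peters, and Teh (2025). It first selects disjoint groups of voters, and then schedules each group's share of its preferred plan. Its authors suggest that it may help to combine proportionality with other requirements, and they ask about core stability and participatory budgeting in the temporal setting. The first stage works under any constraints. The difficulty lies in the second stage, where conflicting plans have to be merged.

### 1.1 Our Contributions

We consider offline elections in which each option has a cost and uses two resources, such as a round and a candidate, or two rounds. Formally, we allow any matroid parity constraint representable over $\mathbb C$, together with one budget.

- **EJR survives up to one.** Every such election has an outcome that provides EJR up to one (Theorem 3.1). This is optimal even if the only restriction is that no candidate wins twice (Example 2.4). Under that restriction, Proportional Approval Voting (PAV) can lose a fifth of a group's demand (Proposition 3.4).
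- **Plans can be merged at no extra cost.** Given a lottery over sets that satisfy the parity constraint, and disjoint classes of options, one such set costs no more than the lottery and nearly matches its expected value in every class (Theorem 3.2). The loss in each class is less than twice the largest value of an option.
- **Two natural strengthenings fail.** The core has no constant additive approximation under matching constraints in bipartite multigraphs, even with approval ballots (Theorem 5.1). With three resources per option, EJR has none either (Proposition 5.2).

### 1.2 Related Work

Bulteau et al. (2021) brought justified representation to temporal voting, and Chandak et al. (2024) defined temporal EJR. Phillips et al. (2025) and Teh (2026) study stronger axioms without constraints across rounds. The Greedy Cohesive Rule comes from multiwinner voting (Bredereck et al. 2019; Peters, Pierczyński, and Skowron 2021). Its two-stage form is due to Bulteau et al. (2021) and Elkind et al. (2025).

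The closest guarantees are those of Fain, Munagala, and Shah (2018), who allow additive utilities and give efficient algorithms. They obtain a $(0,2)$-core for one matroid and a $(\delta,8+6/\delta)$-core for matchings, where $0<\delta\le1$. For a group with demand $\alpha$, the latter permits a loss of order $\sqrt\alpha$ even for the best $\delta$. We reduce this loss to one for EJR, and show that their trade-off is needed for the core. Masařík, Pierczyński, and Skowron (2024) treat arbitrary constraints. Their always-satisfiable base axiom measures a group's entitlement against worst-case choices of the other voters, which for matchings can give a demand smaller than ours by a constant factor.

With unit values and no costs, Theorem 3.2 is a statement about *almost fair representation*. Aharoni et al. (2017a, 2017b) proved such statements for paths, and conjectured them for $K_{n,n}$ and for pairs of matroids. A recent preprint (arXiv:2612.47190) develops fair rounding for assignments, bipartite $b$-matchings and pairs of matroids through independent sets in even cycles. Our theorem needs representability, but it covers non-bipartite structures and preserves a budget exactly.

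Our proof uses Lovász's (1979) encoding of matroid parity by skew-symmetric matrices, and the weighted integral formulas of Berndtsson and Andersson (1982) in the formalism of Andersson (2003). The weight we construct is a Pfaffian counterpart of the determinantal weights of Götmark, Samuelsson, and Seppänen (2007). The loss of one arises from an integrability threshold, as in Howald's (2001) description of monomial multiplier ideals.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $c(F)=\sum_{e\in F}c_e$ for a vector $c$ and a set $F$.

**Definition 2.1.** A *constrained election* consists of voters $N=[n]$, a finite set $O$ of *options*, approval sets $s_i\subseteq O$, and a budget $c_{\max}\ge0$. Each option $e$ has a cost $c_e\ge0$ and two vectors $x_e,y_e\in\mathbb C^r$. A set $F\subseteq O$ is *admissible* if the $2|F|$ vectors $(x_e,y_e)_{e\in F}$ are linearly independent. It is an *outcome* if, in addition, $c(F)\le c_{\max}$. The *satisfaction* of voter $i$ is $\mathit{sat}_i(F)=|F\cap s_i|$.

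Admissibility is known as a linear matroid parity constraint. It captures the following settings, with $\ell$ rounds and candidate set $P$.

1. *Ordinary temporal elections.* Let $O=[\ell]\times P$. For $e=(t,p)$, let $x_e$ be a coordinate vector reserved for round $t$, and let $y_e$ be one reserved for $e$.
2. *No-repeat elections.* Let $y_e$ instead be reserved for $p$. If it is reserved for the organisation behind $p$, its *sponsor*, then each sponsor wins at most once.
3. *Options that occupy two rounds.* Use the coordinate vectors of the two rounds. This gives matchings in arbitrary multigraphs.
4. *Capacities and quotas.* A resource of capacity $k$ corresponds to vectors in general position in a separate copy of $\mathbb C^k$. More generally, placing the $x_e$ and the $y_e$ in complementary subspaces gives the intersection of any two $\mathbb C$-representable matroids.

An outcome may leave rounds empty, and our guarantees persist when it is extended. In a no-repeat election with $|P|\ge\ell$ and zero costs, all empty rounds can be filled.

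**Definition 2.2.** The *agreement* $\beta(N')$ of a nonempty group $N'\subseteq N$ is the largest size of an outcome contained in $\bigcap_{i\in N'}s_i$. Its *demand* is
$$\alpha(N')=\left\lfloor\beta(N')\cdot\frac{|N'|}{n}\right\rfloor .$$
An outcome $F$ provides *EJR up to $k$* if every nonempty group $N'$ has a member $i$ with $\mathit{sat}_i(F)\ge\alpha(N')-k$.

For ordinary temporal elections and $k=0$, this is the definition used by Elkind et al. (2025).

**Definition 2.3** (Fain et al. 2018)**.** An outcome $F$ is in the *$(\delta,\gamma)$-core* if there are no group $N'$ and outcome $F'$ such that
$$\frac{|N'|}{n}\,\mathit{sat}_i(F')\ge(1+\delta)\,\mathit{sat}_i(F)+\gamma\quad\text{for all }i\in N',$$
with at least one strict inequality. Such a group is said to *block* $F$.

All our negative examples have zero costs. Most of them use the following gadget.

**Example 2.4.** A *ring* of length $b\ge2$ has rounds $1,\dots,b$ and candidates $p_1,\dots,p_b$, each of which can win once. Its *forward* options are $(t,p_t)$ and its *backward* options are $(t,p_{t+1})$, with indices modulo $b$.

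These options form a cycle of length $2b$. Hence an outcome that uses both kinds contains at most $b-1$ of them. Conversely, $f$ forward and $f'$ backward options can be chosen whenever $f+f'\le b-1$: use forward options in the first $f$ rounds and backward options in the next $f'$.

Now let $b=2a$, let one voter approve the forward options, and let a second voter approve the backward ones. Each has demand $a$, but no outcome gives both of them satisfaction $a$. Thus exact EJR can fail at every positive level of demand.

## 3 Finding Outcomes That Provide EJR up to One

**Theorem 3.1.** *Every constrained election has an outcome that provides EJR up to one.*

We replace the scheduling stage of the Greedy Cohesive Rule with the following result, which is proved in Section 4.

**Theorem 3.2.** *Let the options of a constrained election be partitioned into classes $O_1,\dots,O_q$. Let each option have a value $v_e\in\{0,\dots,d\}$, where $d\ge1$. For every random admissible set $\mathbf F$ there is an admissible set $F$ with $c(F)\le\mathbb E\,c(\mathbf F)$ and*
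$$v(F\cap O_j)\ge\big\lfloor\mathbb E\,v(\mathbf F\cap O_j)\big\rfloor-(2d-1)\qquad\text{for all }j\in[q].$$

*Proof of Theorem 3.1.* In the first stage, repeatedly select a nonempty group of maximum demand among the voters not yet selected. This partitions $N$ into groups $V_1,\dots,V_q$. For each $j$, fix an outcome of size $\beta(V_j)$ that $V_j$ approves unanimously.

In the second stage, let $O_1,\dots,O_q$ be disjoint copies of these outcomes. Copies keep their vectors and costs, so an admissible set contains at most one copy of each option. Let $\mathbf F=O_j$ with probability $|V_j|/n$. Then $\mathbb E\,c(\mathbf F)\le c_{\max}$ and $\lfloor\mathbb E|\mathbf F\cap O_j|\rfloor=\alpha(V_j)$. Theorem 3.2 with unit values gives an outcome in which *every* member of $V_j$ has satisfaction at least $\alpha(V_j)-1$.

Consider any nonempty group $N'$, and let $V_j$ be the first selected group that meets it. As $N'$ was available when $V_j$ was selected, we have $\alpha(V_j)\ge\alpha(N')$. Any voter in $N'\cap V_j$ therefore has the required satisfaction. ∎

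**Remark 3.3.** Suppose that voters have additive utilities $u_i(e)\in\{0,\dots,d\}$. Define $\beta(N')$ as the maximum of $\sum_{e\in F}\min_{i\in N'}u_i(e)$ over all outcomes $F$. The same proof, with $v_e=\min_{i\in V_j}u_i(e)$ on $O_j$, gives a member of each group utility at least $\alpha(N')-(2d-1)$.

PAV maximises $\sum_i\sum_{k=1}^{\mathit{sat}_i(F)}1/k$, and it provides EJR in ordinary temporal elections (Chandak et al. 2024). It cannot be used to prove Theorem 3.1, as we show in the appendix.

**Proposition 3.4.** *For every $k\ge1$ there is a no-repeat election with a group of demand $\lfloor5k/2\rfloor$ whose members have satisfaction at most $2k$ in every PAV outcome.*

## 4 Proof of the Rounding Theorem

We encode the admissible sets as the monomials of a vector-valued polynomial. The random set $\mathbf F$ forces this polynomial to grow quickly. We then show that quick growth forces a coefficient near a prescribed exponent to be large.

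### 4.1 From Growth to Coefficients

Let $\Lambda$ be the exterior algebra of $\mathbb C^r$ with its standard inner product, taken to be linear in the first argument. Let $\theta_i$ be exterior multiplication by the $i$-th coordinate vector, and let $\iota_i=\theta_i^*$. We treat $\theta$ and $\iota$ as columns of operators. For a skew-symmetric matrix $A$, put $\widehat A=\frac12\theta^{\mathsf T}A\theta$.

**Lemma 4.1.** *For all positive integers $q,r,d$ and all $M>0$ there is a constant $C$ with the following property. Let $A(z)=\sum_{j=1}^qA_j(z_j)$, where each $A_j$ is a polynomial of degree at most $d$ whose coefficients are skew-symmetric $r\times r$ matrices of norm at most $M$. Write*
$$\Omega(z)=\exp\big(\widehat{A(z)}\big)1=\sum_\nu\Omega_\nu z^\nu,\qquad W(z)=\prod_j\max(1,|z_j|)^{d-1}.$$
*For $a\in\mathbb Z_{\ge0}^q$ and $R\ge4\sqrt q$, let*
$$J=\left(\int_{z\in\mathbb C^q,\ |z|\le2R}\frac{|z^a|^2\,W(z)^2}{\|\Omega(z)\|^2}\,dV\right)^{1/2}.$$
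*Then*
$$1\le C\,J\,(\log R)^{q/2}\Big(\frac1R+\max\big\{\|\Omega_\nu\|:\ a_j-d<\nu_j\le a_j\text{ for all }j\big\}\Big).$$

The scalar component of $\Omega(z)$ is $1$, so $\|\Omega(z)\|\ge1$. To prevent cancellation among its other terms, we use random coefficients and a standard estimate.

**Observation 4.2.** *Let $0<\rho<1$. Let $p$ be a polynomial of degree at most one in each of $k$ independent variables, each uniform on the complex unit disc. Then $\mathbb E|p|^{-2\rho}\le C_\rho^k|\kappa|^{-2\rho}$ for every nonzero coefficient $\kappa$ of $p$, where $C_\rho$ depends only on $\rho$.*

*Proof.* Write $p=p_0+\tau p_1$, and condition on all variables except $\tau$. If $|p_0|\ge2|p_1|$, then $|p|\ge|p_0|/2$. Otherwise,
$$\mathbb E_\tau|p|^{-2\rho}\le|p_1|^{-2\rho}\,\frac1\pi\int_{|t|\le3}|t|^{-2\rho}\,dV.$$
In both cases $\mathbb E_\tau|p|^{-2\rho}\le C_\rho\max(|p_0|,|p_1|)^{-2\rho}$. One of $p_0,p_1$ has $\kappa$ as a coefficient, so induction on $k$ completes the proof. ∎

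*Proof of Theorem 3.2.* Put $b_j=\mathbb E\,v(\mathbf F\cap O_j)$. If $b_j<d$, the requirement for class $j$ is vacuous, and we delete this class from $O$ and from $\mathbf F$. If no class remains, take $F=\varnothing$. Otherwise, let $a_j=\lfloor b_j\rfloor-d\ge0$, and scale the costs so that $\bar c=\mathbb E\,c(\mathbf F)\le1/2$.

Write $\nu(F)=(v(F\cap O_j))_j$, and suppose that the theorem fails. There are finitely many admissible sets, so for some $\eta\in(0,1/2]$ every admissible $F$ satisfies
$$\nu_j(F)>a_j-d\ \text{ for all }j\quad\Longrightarrow\quad c(F)\ge\bar c+\eta.\tag{1}$$
Choose $\rho\in(0,1)$ with $(1-\rho)\sum_jb_j=\eta/2$. Let the variables $\tau_e$ be independent and uniform on the unit disc. For large $R$, set
$$A_j(z_j)=\sum_{e\in O_j}\tau_e\,R^{-c_e}\,z_j^{v_e}\,\big(x_ey_e^{\mathsf T}-y_ex_e^{\mathsf T}\big).$$
Since costs are nonnegative, the coefficients are bounded independently of $R$ and $\tau$. The constants $C$ below are also independent of $R$, $\tau$ and $z$.

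The elements $x_e\wedge y_e$ commute and square to zero. Hence
$$\Omega(z)=\sum_{F\subseteq O}\Big(\prod_{e\in F}\tau_e\Big)R^{-c(F)}z^{\nu(F)}\,\xi_F,\qquad\text{where }\xi_F=\bigwedge_{e\in F}(x_e\wedge y_e).$$
We have $\xi_F\ne0$ exactly when $F$ is admissible. By (1), the maximum in Lemma 4.1 is at most $CR^{-\bar c-\eta}$. We also have $1/R\le R^{-\bar c-\eta}$.

It remains to bound $J$. Fix $z$ and an admissible $F$. Let $F'$ consist of the options of $F$ in the classes with $|z_j|\ge1$. Apply Observation 4.2 to $\langle\Omega(z),\xi_{F'}\rangle$ and its coefficient at $\prod_{e\in F'}\tau_e$. As $\|\Omega\|\ge1$ and $c(F')\le c(F)$, we obtain
$$\mathbb E_\tau\|\Omega(z)\|^{-2}\le\mathbb E_\tau\|\Omega(z)\|^{-2\rho}\le CR^{2c(F)}\prod_j\max(1,|z_j|)^{-2\rho\nu_j(F)}.$$
Take the geometric mean of these bounds with respect to the law of $\mathbf F$. This replaces $c(F)$ by $\bar c$ and $\nu_j(F)$ by $b_j$. Since $a_j+d-1\le b_j-1$, it follows that
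$$\mathbb E_\tau J^2\le CR^{2\bar c}\prod_j\int_{|z_j|\le2R}\max(1,|z_j|)^{2(1-\rho)b_j-2}\,dV\le CR^{2\bar c+\eta}.$$
For each $R$, some choice of $\tau$ therefore has $J\le CR^{\bar c+\eta/2}$. Lemma 4.1 now gives $1\le C(\log R)^{q/2}R^{-\eta/2}$, which is false for large $R$. ∎

### 4.2 Proof of Lemma 4.1

We express $w^a$, up to a small error, as an integral of linear functionals applied to $\Omega(w)$. Throughout, $w$ lies in the closed unit polydisc, and constants depend only on $q,r,d,M$. We write $\partial_j=\partial/\partial z_j$, $\bar\partial_j=\partial/\partial\bar z_j$ and $\{S,T\}=ST+TS$. Omitted arguments are equal to $z$.

**Step 1: A functional and its derivative.** Put
$$H=(I+AA^*)^{-1},\qquad K=(I+A^*A)^{-1},\qquad B_j=K(\partial_jA)^*H.$$
Skew-symmetry gives $H^{\mathsf T}=K$. The identity $I-A^*HA=K$ gives $B_j=\bar\partial_j(A^*H)$.

Consider the column of operators $D=\iota-A\theta$, which is holomorphic in $z$. From $\{\iota_i,\theta_l\}=I_{il}$ and $A^{\mathsf T}=-A$ we get
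$$\{D_i,D_l\}=0,\qquad\{D_i,\theta_l\}=I_{il},\qquad\{D_i,D_l^*\}=(I+AA^*)_{il}.\tag{2}$$
Moreover, $\iota_i\widehat A-\widehat A\iota_i=(A\theta)_i$, and this operator commutes with $\widehat A$. Thus $\iota_i\Omega(w)=(A(w)\theta)_i\,\Omega(w)$, and
$$D_i\,\Omega(w)=\big((A(w)-A(z))\theta\big)_i\,\Omega(w).\tag{3}$$
In particular, $D_i\Omega=0$.

Define the functional $\sigma(\xi)=\langle\xi,\Omega\rangle/\|\Omega\|^2$ on $\Lambda$. It satisfies $\sigma(\Omega)=1$, $\|\sigma\|=1/\|\Omega\|$ and $\sigma\circ D_i^*=0$. We claim that
$$\bar\partial_j\sigma=\sigma\circ\tfrac12D^{\mathsf T}B_jD.\tag{4}$$

To see this, let $T_j=\frac12\iota^{\mathsf T}(\partial_jA)^*\iota$, which is the adjoint of $\widehat{\partial_jA}$. Differentiating the definition of $\sigma$ gives
$$\bar\partial_j\sigma=\sigma\circ T_j-\sigma(T_j\Omega)\,\sigma.$$
Let $D^\dagger=\theta-\bar A\iota$ be the column of the adjoints $D_i^*$. Since $A^*=-\bar A$, we have $\iota=H(D+AD^\dagger)$. Substitute this into $T_j$. Use (2) to move each $D_i^*$ to the left, where $\sigma$ annihilates it. The result is
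$$\sigma\circ T_j=\sigma\circ\tfrac12D^{\mathsf T}B_jD+\lambda\sigma$$
for a scalar $\lambda$. Evaluating at $\Omega$ shows that $\lambda=\sigma(T_j\Omega)$, which proves (4).

**Step 2: A sequence of differential forms.** We work in the graded tensor product of differential forms in $z$ and operators on $\Lambda$. Thus $dz_j$ and $d\bar z_j$ anticommute with all $\theta_i$ and $\iota_i$. Forms are written on the left before an operator is applied to a vector.

Let $\delta_w$ denote contraction with the vector field $\sum_j(z_j-w_j)\partial_j$. Then $\delta_w$ and $\bar\partial$ are anticommuting odd derivations. Let
$$L_j=\frac{A_j(z_j)-A_j(w_j)}{z_j-w_j}.$$
This is a skew-symmetric matrix polynomial of degree at most $d-1$ in $(z_j,w_j)$.

Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^r$. For every polynomial $p$ in $\zeta,\bar\zeta$ it satisfies $\mathbb E[\zeta_ip]=\mathbb E[\partial p/\partial\bar\zeta_i]$. Define
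$$\Gamma=\sum_jdz_j\,\zeta^{\mathsf T}L_j\theta,\qquad\Delta=\sum_jd\bar z_j\,\bar\zeta^{\mathsf T}B_jD,\qquad\Xi=\tfrac12\sum_jd\bar z_j\,D^{\mathsf T}B_jD.$$
For $0\le k\le q$, define the scalar $(k,k)$-form
$$g_k=\frac1{2^k(k!)^2}\,\sigma\Big(\mathbb E\big[\Delta^k\Gamma^k\big]\,\Omega(w)\Big).$$
At $z=w$ we have $g_0=1$. We claim that
$$\delta_wg_k=\bar\partial g_{k-1}\qquad(1\le k\le q).\tag{5}$$

First, $\bar\partial\Gamma=0$. Also $\bar\partial\Delta=0$, because $B_j=\bar\partial_j(A^*H)$ and $D$ is holomorphic. So (4) gives
$$\bar\partial\,\sigma\big(\mathbb E[\Delta^{k-1}\Gamma^{k-1}]\,\Omega(w)\big)=\sigma\big(\Xi\,\mathbb E[\Delta^{k-1}\Gamma^{k-1}]\,\Omega(w)\big).\tag{6}$$

Next, $\delta_w\Delta=0$, and $\delta_w\Gamma=\zeta^{\mathsf T}(A(z)-A(w))\theta$ commutes with $\Gamma$. The operator $\zeta^{\mathsf T}D$ also commutes with $\Gamma$, since skew-symmetry gives
$$\{\zeta^{\mathsf T}D,\ \zeta^{\mathsf T}L_j\theta\}=\zeta^{\mathsf T}L_j\zeta=0.$$
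Together with (3), these facts yield
$$\delta_w(\Delta^k\Gamma^k)\,\Omega(w)=-k\,\Delta^k(\zeta^{\mathsf T}D)\Gamma^{k-1}\,\Omega(w).\tag{7}$$

Finally, the $D_i$ and the $d\bar z_j$ all anticommute, so the even element $\Delta$ commutes with each of them. Gaussian integration by parts gives
$$\mathbb E\big[\Delta^k(\zeta^{\mathsf T}D)\Gamma^{k-1}\big]=k\,\mathbb E\Big[\Delta^{k-1}\sum_{i,j}d\bar z_j\,(B_jD)_iD_i\ \Gamma^{k-1}\Big]=-2k\,\Xi\,\mathbb E\big[\Delta^{k-1}\Gamma^{k-1}\big].$$
Substituting this into the expectation of (7) produces the factor $2k^2$. Comparing with (6) proves (5).

**Step 3: The size of the forms.** Let $\varphi=\log\det(I+AA^*)$ and $\Theta_j=H^{1/2}(\partial_jA)K^{1/2}$. Then $\partial_j\varphi=\operatorname{tr}((\partial_jA)A^*H)$, so
$$\bar\partial_l\partial_j\varphi=\operatorname{tr}\big((\partial_jA)B_l\big)=\operatorname{tr}(\Theta_j\Theta_l^*).$$
Thus the complex Hessian of $\varphi$ is the Gram matrix of the $\Theta_j$. Let $h_k$ be the sum of its principal $k\times k$ minors, with $h_0=1$.

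Write $B_jD=K^{1/2}\Theta_j^*E$, where $E=H^{1/2}D$. By (2), $\{E_i,E_i^*\}=1$, so $\|E_i\|\le1$. Also $\|K^{1/2}\|\le1$. Hence $\Delta$ is a sum of $r^2$ terms, each an entry of the matrix of one-forms $\sum_j\Theta_j^*\,d\bar z_j$ multiplied by an operator of norm at most $|\zeta|$.

Consider a wedge product of $k$ such entries. Its coefficients are $k\times k$ minors of the $r^2\times q$ matrix whose $j$-th column lists the entries of $\Theta_j^*$. By the Cauchy–Binet formula, the squared moduli of all these minors sum to $h_k$. The coefficients of $\Delta^k$ therefore have norm at most $C|\zeta|^k\sqrt{h_k}$.

In each nonzero term of $\Gamma^k$, each $dz_j$ occurs at most once, and hence so does each $L_j$. Consequently, every coefficient of $g_k$ has the form $\lambda_{z,w}(\Omega(w))$ for a linear functional $\lambda_{z,w}$. This functional is a polynomial of degree at most $d-1$ in each $w_j$, and
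$$\|\lambda_{z,w}\|\le C\,\frac{W(z)\sqrt{h_k(z)}}{\|\Omega(z)\|}.\tag{8}$$

We now use the inequality of Chern, Levine, and Nirenberg (1969), in the following form. If $\varphi$ is a smooth real function on $\mathbb C^q$ with positive semidefinite complex Hessian, then $\int_{|z|\le2}h_k\,dV\le C_q\sup_{|z|\le3}|\varphi|^k$.

In our case $0\le\varphi\le C\log R$ on $|z|\le3R$. Applying the inequality to $\varphi(Rz)$ gives $\int_{|z|\le2R}h_k\,dV\le CR^{2(q-k)}(\log R)^k$. By the Cauchy–Schwarz inequality,
$$\int_{|z|\le2R}\frac{|z^a|\,W\sqrt{h_k}}{\|\Omega\|}\,dV\le C\,J\,R^{q-k}(\log R)^{q/2}.\tag{9}$$

**Step 4: The integral formula.** Let $\nabla=\delta_w-\bar\partial$ and $g=z^a\sum_kg_k$. By (5), $\nabla g=0$. For $z\ne w$, define the Bochner–Martinelli forms
$$u_1=\frac{\sum_j(\bar z_j-\bar w_j)\,dz_j}{|z-w|^2},\qquad u_l=u_1\wedge(\bar\partial u_1)^{l-1},\qquad u=\sum_{l=1}^qu_l.$$
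Since $\delta_wu_1=1$, the sum $\nabla u$ telescopes to $1$. Furthermore, $|u_l|\le C|z-w|^{1-2l}$, and $u_q$ has integral $(2\pi\mathrm i)^q$ over every sphere centred at $w$.

Choose a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $|z|\le R$, vanishes on $|z|\ge2R$, and satisfies $|\bar\partial\chi|\le C/R$. Away from $w$,
$$\nabla(\chi\,u\wedge g)=\chi g-\bar\partial\chi\wedge u\wedge g.$$
The $(q,q)$-part of the left-hand side is minus the exterior derivative of the $(q,q-1)$-part of $\chi\,u\wedge g$. Apply Stokes' theorem outside a ball around $w$, and let the radius of the ball tend to zero. The only boundary term that survives is the one from $z^ag_0u_q$. We obtain
$$(2\pi\mathrm i)^qw^a=\int\chi\,z^ag_q-\sum_{k=0}^{q-1}\int z^a\,\bar\partial\chi\wedge u_{q-k}\wedge g_k.\tag{10}$$

Since $|w|\le R/4$, we have $|\bar\partial\chi\wedge u_{q-k}|\le CR^{-2(q-k)}$. Also $\|\Omega(w)\|\le C$. By (8) and (9), the sum in (10) has modulus at most $CJ(\log R)^{q/2}/R$.

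Multiply (10) by $w^{-a}$ and average over the torus $|w_1|=\dots=|w_q|=1$. The left-hand side becomes $(2\pi\mathrm i)^q$. In the first integral, averaging extracts the coefficient of $w^a$ in $\lambda_{z,w}(\Omega(w))$. That coefficient involves only those $\Omega_\nu$ with $a_j-d<\nu_j\le a_j$ for all $j$.

By Cauchy's estimate, the coefficients of $\lambda_{z,w}$ as a polynomial in $w$ also obey (8). So (9) with $k=q$ bounds the contribution of the first integral by $CJ(\log R)^{q/2}\max\|\Omega_\nu\|$, with the maximum taken over these $\nu$. Adding the two bounds proves the lemma. ∎

## 5 Impossibility Results

### 5.1 An Impossibility Result for the Core

Without constraints across rounds, the $(0,2)$-core is nonempty (Fain et al. 2018, Theorem 1). In view of Theorem 3.1, one might expect a constant additive loss to suffice under matching constraints as well. It does not.

**Theorem 5.1.** *For arbitrarily small $\delta>0$, there is a constrained election whose $\big(\delta,\frac1{2\cdot10^8\delta}\big)$-core is empty. Its only constraints are that each round and each sponsor is used at most once. In particular, for every constant $\gamma$ the $(0,\gamma)$-core can be empty.*

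In the construction, small coalitions force almost all voters on one side to be almost equally satisfied. This requires many rings to be split between the two sides. Each split wastes a round, and the total waste allows a large coalition to block.

*Proof.* Let $h\ge200$ be a multiple of $100$, and set
$$T=h^2,\qquad\varepsilon=\frac1{100h},\qquad\delta=\varepsilon^2,\qquad\mu=\frac{T^2}2,\qquad\gamma=\delta\mu=\frac1{2\cdot10^8\delta}.$$
We keep $h$ fixed and let an integer $m$ grow. All $o(1)$ terms refer to $m\to\infty$ and are uniform over outcomes.

Take $mT$ disjoint rings of length $T$, with sponsors in place of candidates. There are $\ell=2m\mu$ rounds. The voters form two groups of equal size.

- For each set of $T$ rings, $N_1$ contains $1/\varepsilon$ voters who approve the forward options of those rings. We call these options *public*. Each is approved by a $1/m$ fraction of $N_1$.
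- The voters in $N_2$ approve all backward options.

Let $k=(1-\varepsilon)|N_1|/m$, which is an integer. For each public option and each $S\subseteq N_1$ with $|S|\le k$, add a *targeted* forward option with the same round and sponsor, approved exactly by $S$.

Suppose that $F$ is in the $(\delta,\gamma)$-core. Let $\psi$ be the fraction of rings in which $F$ uses both a forward and a backward option. Let $\kappa\ell/2$ be the number of targeted options in $F$. For a uniformly random $i\in N_1$, write
$$U=\mathit{sat}_i(F)/\mu=Y+Z,$$
where $Y$ comes from public options and $Z$ from targeted ones. Put $U'=(1+\delta)U+\delta$.

*The group $N_2$ does not block.* It could select all $\ell$ backward options. Hence $F$ contains at least $(\ell/2-\gamma)/(1+\delta)\ge(1-2\delta)\ell/2$ of them. By Example 2.4, $|F|\le\ell(1-\psi/T)$. A public option contributes $2/\ell$ to $\mathbb EU$, and a targeted option contributes at most $2(1-\varepsilon)/\ell$. Thus
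$$\mathbb EU\le1+2\delta-2\psi/T-\varepsilon\kappa,\qquad\mathbb EZ\le\kappa,\qquad\mathbb EU'\le\mathbb EU+3\delta.\tag{11}$$

*No $k$ voters of $N_1$ block.* They could obtain satisfaction $\ell$ from targeted options, and $k\ell/n=(1-\varepsilon)\mu$. Hence
$$\Pr[U'<1-\varepsilon]<1/m.\tag{12}$$

*The group $S=\{i\in N_1:U'_i\le\sqrt m\}$ does not block.* By (11) and Markov's inequality, $f=|S|/|N_1|=1-o(1)$. Let $S$ select $(1-\varepsilon)T$ public options in each ring. This gives each member satisfaction $2\mu(1-\varepsilon)$ and leaves $\varepsilon\ell$ forward positions free. The group blocks if each $i\in S$ also receives
$$n_i=\big\lfloor2\mu\,(U'_i/f-1+\varepsilon)^+\big\rfloor+1$$
targeted options.

For large $m$, we have $n_i\le\varepsilon\ell$ for all $i\in S$. Assign the requests to the free positions cyclically, voter by voter. Each voter then gets distinct positions, and if $\sum_{i\in S}n_i\le\varepsilon\ell k$, no position gets more than $k$ voters. So this inequality must fail. Dividing by $|N_1|$ and using (12), we get
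$$2\mu\big(\mathbb EU'-1+\varepsilon+o(1)\big)+1>2\mu\varepsilon(1-\varepsilon).$$
As $1/(2\mu)\le\delta/4$, it follows that $\mathbb EU'\ge1-2\delta$ for large $m$. By (11), we have $\mathbb EU\ge1-5\delta$ and $2\psi/T+\varepsilon\kappa\le7\delta$. Therefore
$$\kappa\le7\varepsilon\qquad\text{and}\qquad\psi<10^{-3}.\tag{13}$$

*The contradiction.* By (12), $U\ge1-2\varepsilon$ with probability $1-o(1)$. By (11) and (13), $\mathbb EY\le1+\varepsilon$ and $\mathbb EZ\le7\varepsilon$. Hence
$$\mathbb E|Y-\mathbb EY|=2\,\mathbb E(\mathbb EY-Y)^+\le20\varepsilon+o(1)=\frac1{5h}+o(1).\tag{14}$$

Let $X\in[0,1]$ be the number of public options of $F$ in a uniformly random ring, divided by $T$. Then
$$\mathbb EX=\tfrac12\mathbb EY\ge0.4\qquad\text{and}\qquad\Pr[X=0]\ge\tfrac12(1-2\delta)-\psi\ge0.4.$$
So $X$ has variance $v\ge0.4^3>1/16$.

Let $Q$ be a sum of $T$ independent copies of $X-\mathbb EX$. Then $\mathbb EQ^2=Tv$ and $\mathbb EQ^4\le Tv+3(Tv)^2\le4(Tv)^2$. Hölder's inequality gives
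$$\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\ge\frac{\sqrt{Tv}}2\ge\frac h8.$$
A random voter's rings are sampled without replacement, which is within $o(1)$ of independent sampling in total variation. Thus
$$\mathbb E|Y-\mathbb EY|\ge\frac2T\cdot\frac h8-o(1)=\frac1{4h}-o(1).$$
This contradicts (14) for large $m$. ∎

### 5.2 Three Resources per Option

Definition 2.2 also makes sense when options use more than two resources. However, Theorem 3.1 does not extend to this case. The proof is in the appendix.

**Proposition 5.2.** *Suppose that each option uses a round and two further resources, all of capacity one. For arbitrarily large $\ell$, there is an election with two voters, each of demand $\lfloor\ell/2\rfloor$, in which every outcome gives one of them satisfaction at most $0.486\,\ell$.*

## 6 Conclusion

Under a matroid parity constraint representable over $\mathbb C$ and one budget, the optimal additive loss for EJR is exactly one. No constant loss is possible for the core, or for EJR with three resources per option.

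Several questions remain open. The outcome in Theorem 3.1 can be found by exhaustive search, but we do not know how to find it in polynomial time. Our proof depends on a complex representation, and other fields would need a different argument. Finally, it would be interesting to determine the optimal loss for constrained versions of the stronger axioms EJR+ and full justified representation.

## References

Aharoni, R.; Alon, N.; Berger, E.; Chudnovsky, M.; Kotlar, D.; Loebl, M.; and Ziv, R. 2017a. Fair representation by independent sets. arXiv:1611.03196.

Aharoni, R.; Berger, E.; Kotlar, D.; and Ziv, R. 2017b. Fair representation in the intersection of two matroids. arXiv:1612.07652.

Andersson, M. 2003. Integral representation with weights I. *Mathematische Annalen* 326.

arXiv:2612.47190. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. Preprint.

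Berndtsson, B.; and Andersson, M. 1982. Henkin–Ramirez formulas with weight factors. *Annales de l'Institut Fourier* 32.

Bredereck, R.; Faliszewski, P.; Kaczmarczyk, A.; and Niedermeier, R. 2019. An experimental view on committees providing justified representation. *IJCAI*.

Bulteau, L.; Hazon, N.; Page, R.; Rosenfeld, A.; and Talmon, N. 2021. Justified representation for perpetual voting. *IEEE Access* 9.

Chandak, N.; Goel, S.; and Peters, D. 2024. Proportional aggregation of preferences for sequential decision making. *AAAI*.

Chern, S. S.; Levine, H. I.; and Nirenberg, L. 1969. Intrinsic norms on a complex manifold. In *Global Analysis: Papers in Honor of K. Kodaira*.

Elkind, E.; Obraztsova, S.; Peters, J.; and Teh, N. 2025. Verifying proportionality in temporal voting. *AAAI*. arXiv:2502.05949.

Fain, B.; Munagala, K.; and Shah, N. 2018. Fair allocation of indivisible public goods. *EC*. arXiv:1805.03164.

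Götmark, E.; Samuelsson, H.; and Seppänen, H. 2007. Koppelman formulas on Grassmannians. arXiv:0709.1559.

Howald, J. 2001. Multiplier ideals of monomial ideals. *Transactions of the AMS* 353.

Lovász, L. 1979. On determinants, matchings, and random algorithms. *FCT*.

Marcus, A.; Spielman, D.; and Srivastava, N. 2015. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182.

Masařík, T.; Pierczyński, G.; and Skowron, P. 2024. A generalised theory of proportionality in collective decision making. *EC*.

Peters, D.; Pierczyński, G.; and Skowron, P. 2021. Proportional participatory budgeting with additive utilities. *NeurIPS*.

Phillips, B.; Elkind, E.; Teh, N.; and Wąs, T. 2025. Strengthening proportionality in temporal voting. arXiv:2505.22513.

Teh, N. 2026. Full justified representation in temporal voting: Efficient computation and verification. arXiv:2609.35826.

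## Appendix: Omitted Proofs

### Proof of Proposition 3.4

Take $k$ disjoint rings of length $5$. A group of $k$ voters approves all forward options. For each ring, one further voter approves its backward options. The group has demand $\lfloor5k/2\rfloor$.

Write $\mathsf H(t)=\sum_{j=1}^t1/j$. Suppose that an outcome uses $f$ forward and $f'$ backward options in a ring. Then $(f,f')\in\{(5,0),(0,5)\}$ or $f+f'\le4$, and in each case $\mathsf H(f')\le(5-f)/2$. If the group has satisfaction $t>2k$, the PAV score is therefore at most
$$k\mathsf H(t)+\frac{5k-t}2<k\mathsf H(2k)+\frac{t-2k}2+\frac{5k-t}2=k\mathsf H(2k)+\frac{3k}2.$$
The right-hand side is attained by choosing $f=f'=2$ in every ring. Hence every PAV outcome has $t\le2k$. ∎

### Proof of Proposition 5.2

There are arbitrarily large 3-regular bipartite graphs whose second-largest eigenvalue is at most $2\sqrt2$ (Marcus, Spielman, and Srivastava 2015). Take one with $\ell$ vertices on each side. Its vertices are the options, and each option uses its three incident edges as resources. The edges of one perfect matching serve as the rounds. Outcomes are then exactly the independent sets. Each voter approves one side, and so has demand $\lfloor\ell/2\rfloor$.

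Suppose that an outcome contains $f\ell>0$ vertices from each side. No edge joins these two sets, so the expander mixing lemma gives $3f^2\ell\le2\sqrt2\,f(1-f)\ell$. Hence
$$f\le\frac{2\sqrt2}{3+2\sqrt2}<0.486.\qquad∎$$
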